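# The Limits of Privacy-Preserving Information Sharing in Cournot Oligopoly with Non-Gaussian Demand Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cournot competitors are classically predicted to lose from sharing demand information. Liu and Rahimian (2026) find that, in a Gaussian duopoly, privacy noise does not change this unless the platform has a signal of its own. This paper asks what a platform can achieve when neither the distributions nor the mechanism must be Gaussian. The setting is a symmetric linear Cournot market with verifiable reports and unconstrained quantities. Signals are informative, conditionally i.i.d., and never rule out a demand state.

With three or more firms and no platform signal, some mechanism raises every firm's expected profit if and only if the pooled forecast is not proportional to the sum of the individual forecasts. The mechanism can then also raise consumer surplus and make each firm's message $\varepsilon$-differentially private, for any $\varepsilon>0$. Under additive Gaussian noise, the Gaussian prior is the only exception, even in duopoly.

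When a firm can form an unbiased forecast with finite variance, we also find the exact set of first-order profit and welfare outcomes of all mechanisms as the market grows. In suitable coordinates it is part of a disc determined by two variances, and private mechanisms fill it. Suppose the average of the firms' best unbiased forecasts is asymptotically less efficient than the pooled forecast. Then private mechanisms that benefit every firm and consumers recover a fraction tending to one of the welfare gain from full pooling.

## 1. Introduction

A platform that serves competing suppliers can forecast demand better than any one of them, provided that they hand over their data. The standard theory says that they will refuse. With a homogeneous good and constant marginal cost, pooled information makes outputs move together and lowers expected profit (Clarke 1983, Gal-Or 1985, Li 1985). Liu and Rahimian (2026) ask whether privacy protection removes this obstacle. Their platform adds Gaussian noise to Gaussian signals and releases a posterior mean. They prove that no noise level induces duopolists to share, and they conclude that privacy is effective only together with external information.

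This paper keeps their market, but allows general priors, general signals and arbitrary disclosure rules. Firms are symmetric, decide whether to join before seeing their signals, and cannot falsify reports. Signals are informative and conditionally i.i.d., and they never rule out a state. We ask when sharing can benefit every firm, and how much profit and welfare it can deliver. There are three main results.

First, the no-sharing prediction holds exactly in the linear models used to derive it. Call information *linear* if the pooled forecast of the demand shock is proportional to the sum of the individual forecasts, and suppose that the platform has no signal. Under linear information, every mechanism that changes behavior lowers industry profit. In every other case with at least three firms, one noisy bit sent to a randomly chosen firm makes all firms and consumers strictly better off in expectation. The bit can meet any positive differential privacy level. With additive Gaussian noise, this construction works for every non-Gaussian prior, including in duopoly.

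Second, we determine everything that sharing can achieve in a large market, to first order, when unbiased forecasts with finite variance exist. Let $\tau$ be the error variance of a firm's best unbiased forecast. Let $\omega$ be the limit of $\tau$ minus $n$ times the platform's mean squared error. Compared with full pooling, a mechanism leaves the industry an extra profit of about $R/n$ and loses total surplus of about $L/(2n)$. The attainable limits are exactly the nonnegative pairs with
$$R+L\le\sqrt{\tau R}+\sqrt{\omega L}.$$
The set is unchanged if each firm's message must be $\varepsilon$-differentially private, for any fixed $\varepsilon>0$.

Third, this solves the platform's problem to first order. If $\omega>0$, private mechanisms that benefit every firm and consumers obtain a fraction tending to one of the welfare gain from full pooling. They use no transfers and no threat of exclusion. If $\omega=0$, as in the Gaussian model with a fixed platform signal, no mechanism yields a first-order gain in profit or welfare. An external signal matters only through $\omega$, and non-Gaussian data can make $\omega$ positive without one.

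Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats markets of fixed size, Section 5 treats welfare in large markets, and Section 6 concludes. All proofs are in the appendix.

## 2. Literature Review

The paper draws on research in oligopoly information sharing, information design, and privacy.

The first literature largely assumes normal signals or linear conditional expectations (Clarke 1983, Vives 1984, Gal-Or 1985, Li 1985, Raith 1996). Within that class, product differentiation or rising marginal cost can make sharing profitable (Vives 1984, Kirby 1988). We use neither. The closest precedent for Section 4 is Malueg and Tsutsui (1998), who show by duopoly examples that sharing can be profitable without linear conditional expectations. We give a necessary and sufficient condition that covers all mechanisms. Palfrey (1985), Li (1985) and Vives (1988) study how large Cournot markets aggregate information without communication. Vives (2002) shows in a linear model that private information can cost more welfare than market power. Section 5 determines how much of the informational loss a platform can remove and who receives the gain.

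The second literature treats disclosure as a choice among Bayes correlated equilibria. Bergemann and Morris (2013) apply this approach to information sharing in a Gaussian continuum economy. Miyashita and Ui (2023) and Smolin and Yamashita (2022) solve linear-quadratic Gaussian design problems by duality, and their solutions can involve noise that cancels in the aggregate. We borrow that idea, the use of second-moment bounds, and the team formulation of Radner (1962). In Gaussian models, feasible moments can be matched by Gaussian messages. Here a firm's optimality condition must hold at each realization of an arbitrary private signal, and the main work is to show that the moment bound is still attained in the limit. Describing all attainable surplus pairs is in the spirit of Bergemann et al. (2015). Truthful reporting, which we assume, is studied by Ziv (1993) and, for independent private values, by Dai and Merotto (2026).

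The third literature supplies the privacy notion. We use differential privacy and the Laplace mechanism (Dwork et al. 2006), applied to each recipient separately as in the marginal differential privacy of Kannan et al. (2015). Our one-bit mechanism is related to signals that are informative yet independent of protected data (Rassouli et al. 2020, Strack and Yang 2024). Kuwahara and Mikami (2026) show that such a constraint does not shrink a monopolist's surplus set. In our construction the protected statistic is derived from the competition itself, and only its conditional mean needs protection.

## 3. The Sharing Dilemma under General Demand Information

There are $n\ge2$ firms with zero costs. Inverse demand is $a+\theta-Q$, where $Q=\sum_iq_i$. As in the usual linear analysis, quantities and prices are not restricted in sign. The shock $\theta$ has law $\pi$, mean zero and variance $u\in(0,\infty)$.

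Firm $i$ observes a signal $s_i$ in a standard Borel space, and signals are i.i.d. given $\theta$. The platform may observe a further signal $s_p$ that is independent of them given $\theta$. Write $\mathbf s=(s_1,\dots,s_n,s_p)$. The individual and pooled forecasts are
$$f(s_i)=\mathbb E[\theta\mid s_i],\qquad \mu=\mathbb E[\theta\mid\mathbf s].$$
We write $\langle X,Y\rangle=\mathbb E[XY]$ and $\|X\|^2=\mathbb E[X^2]$. The following assumption holds throughout.

**Assumption 1 (Informative, Overlapping Signals).** The forecast $f$ is not almost surely zero. The law of $(\theta,s_1)$ has the same null sets as the product of its marginals.

### 3.1. Mechanisms and Participation Decisions

A *mechanism* is a randomized map from $\mathbf s$ to messages $(x_1,\dots,x_n)$. Firm $i$ then has information $\mathcal I_i=\sigma(s_i,x_i)$. A mechanism is *$\varepsilon$-private* if
$$\Pr(x_i\in E\mid\mathbf s)\le e^\varepsilon\Pr(x_i\in E\mid\mathbf s')$$
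for every $i$, every measurable $E$, and all $\mathbf s,\mathbf s'$ that differ only in the report of one firm $j\ne i$. This protects a firm against each rival, but not against rivals who combine their messages.

The platform commits to a mechanism, and firms decide whether to join before observing their signals. If all join, the platform observes their signals and runs the mechanism. Otherwise it announces that no sharing will take place. In a duopoly without a platform signal, this is the participation game of Liu and Rahimian (2026).

Let $\Delta_i$ be firm $i$'s expected profit under the mechanism minus its expected profit without sharing. A mechanism is *voluntary* if $\Delta_i>0$ for all $i$. Joining is then weakly dominant, and full participation is a strict equilibrium.

### 3.2. Equilibrium and Benchmark Regimes

Strategies are square integrable. The first-order conditions are $q_i=\mathbb E[a+\theta-Q\mid\mathcal I_i]$. They imply that $\mathbb Eq_i=a/(n+1)$ and that expected profit is $\mathbb Eq_i^2$. From now on we measure each quantity net of $a/(n+1)$. Equilibrium then means
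$$q_i=\mathbb E[\mu-Q\mid\mathcal I_i]\quad\text{for all } i.\tag{1}$$
Expected producer, consumer and total surplus are
$$PS=\frac{na^2}{(n+1)^2}+\sum_i\|q_i\|^2,\qquad CS=\frac{n^2a^2}{2(n+1)^2}+\frac{\|Q\|^2}{2},\qquad TS=PS+CS.$$

The next lemma combines Radner's team formulation with a standard duality-gap bound. It lets us locate an equilibrium without solving for it.

**Lemma 3.1 (Equilibrium and Verification).** *Every mechanism has a unique equilibrium $q$, which minimizes $\Phi(q)=\|\mu-Q\|^2+\sum_i\|q_i\|^2$. For every strategy profile $\tilde q$ and every square-integrable random variable $p$,*
$$\|\tilde Q-Q\|^2+\sum_i\|\tilde q_i-q_i\|^2=\Phi(\tilde q)-\Phi(q)\le\|\mu-\tilde Q-p\|^2+\sum_i\big\|\tilde q_i-\mathbb E[p\mid\mathcal I_i]\big\|^2.\tag{2}$$

There are two benchmarks. Under *full pooling*, marked by the superscript $F$, every firm learns $\mathbf s$ and produces $q^F=\mu/(n+1)$. Under *no sharing*, marked by $0$, no messages are sent.

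To describe the second benchmark, define operators on mean-zero square-integrable functions of one signal by
$$(K\varphi)(s_1)=\mathbb E[\varphi(s_2)\mid s_1],\qquad A=2I+(n-1)K.$$
The operator $K$ is self-adjoint, and $\langle\varphi,K\varphi\rangle=\|\mathbb E[\varphi(s_1)\mid\theta]\|^2\ge0$. Hence $A$ is invertible, and (1) gives $q_i^0=g(s_i)$ with $g=A^{-1}f$.

### 3.3. The Platform's Objective

Given $\varepsilon>0$, the platform seeks the largest total surplus among voluntary $\varepsilon$-private mechanisms. Section 4 asks whether any such mechanism exists. Section 5 asks how close the platform can come to $TS^F$, which no mechanism exceeds.

## 4. Privacy-Preserving Mechanisms without External Information

Throughout this section the platform has no signal. We first identify the part of the rivals' data that is competitively sensitive. Put $\zeta=A^{-2}f$ and
$$W_i=\sum_{j\ne i}\zeta(s_j)-\mathbb E\Big[\sum_{j\ne i}\zeta(s_j)\,\Big|\,s_i\Big].$$

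**Lemma 4.1 (One Sensitive Statistic).** *For any mechanism, let $d_i=q_i-q_i^0$, $D=\sum_id_i$ and $\Lambda=\sum_i\langle q_i,W_i\rangle$. Then $\Lambda=\langle Q^0,D\rangle$, and*
$$PS-PS^0=\sum_i\|d_i\|^2-2\Lambda,\qquad CS-CS^0=\tfrac12\|D\|^2+\Lambda.$$

Suppose that no firm's message changes its forecast of $W_i$. Then $\Lambda=0$, and any change in total output benefits both the industry and consumers. The design question is whether the platform can tell firm $i$ something useful that does not move this one forecast.

### 4.1. Two Firms with Gaussian Noise

We begin with the signal technology of Liu and Rahimian (2026) and vary only the prior.

**Proposition 4.2 (The Gaussian Prior Is the Only Exception).** *Let $n\ge2$ and $s_i=\theta+z_i$, where the $z_i$ are i.i.d. $\mathcal N(0,\tau)$ with $\tau>0$ and are independent of $\theta$. Suppose that the platform has no signal.*

1. *If $\theta$ is Gaussian, no mechanism is voluntary.*
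2. *Otherwise, for every $\varepsilon>0$, some $\varepsilon$-private mechanism is voluntary and strictly raises consumer surplus.*

For two firms, part 1 extends their impossibility result from additive noise to all mechanisms. Part 2 shows that the impossibility fails for every other prior with finite variance.

### 4.2. The $n$-Firm Model with General Signals

Information is *linear* if $\mu=c\sum_if(s_i)$ almost surely for some constant $c$. The normal, beta-binomial and gamma-Poisson models of the classical literature are all linear.

**Theorem 4.3 (Voluntary Sharing Fails Exactly under Linear Information).** *Suppose that Assumption 1 holds and the platform has no signal.*

1. *If $n\ge2$ and information is linear, every mechanism with $q\ne q^0$ has $PS<PS^0$. In particular, no mechanism is voluntary.*
2. *If $n\ge3$ and information is not linear, then for every $\varepsilon>0$ some $\varepsilon$-private mechanism is voluntary and strictly raises consumer surplus. It publicly selects one firm at random and sends that firm a single bit.*

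Under linear information, $W_i$ is the only feature of the rivals' data that firm $i$ wants to learn at the no-sharing equilibrium. In every other case some useful information is unrelated to $W_i$, and the platform can release it. The gain from one bit may be small. The next section measures the gains available from all mechanisms.

## 5. Welfare Effects and Platform Choice in Large Markets

We now allow a platform signal. To each mechanism assign a *rent* $R$ and a *loss* $L$:
$$R=n\sum_i\|q_i-q^F\|^2,\qquad L=n\|Q-nq^F\|^2.$$
Let $(R_0,L_0)$ be their values under no sharing, and define
$$\mathcal D(r,l)=\big\{(R,L)\in[0,\infty)^2:\ R+L\le\sqrt{rR}+\sqrt{lL}\big\}.$$
In the coordinates $(\sqrt R,\sqrt L)$, this is the nonnegative part of the disc whose diameter joins the origin to $(\sqrt r,\sqrt l)$.

**Proposition 5.1 (A Bound for Every Market Size).** *Every mechanism satisfies $(R,L)\in\mathcal D(R_0,L_0)$, and*
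$$n(PS-PS^F)=R-\frac{2(R+L)}{n+1},\qquad n(TS^F-TS)=\frac L2+\frac{R+L}{n+1}.\tag{3}$$

To study large markets, fix the law of $(\theta,s_1)$ and let $n$ grow. The platform's signal may vary with $n$.

**Assumption 2 (Unbiased Forecasts).** Some square-integrable $h(s_1)$ satisfies $\mathbb E[h(s_1)\mid\theta]=\theta$.

This holds whenever the signal is the state plus noise of conditional mean zero and finite variance. Let $h$ be the unbiased forecast of least variance. Write $h_i=h(s_i)$ and $\bar h=\frac1n\sum_ih_i$, and define
$$\tau=\|h_1-\theta\|^2,\qquad \omega_n=n\|\mu-\bar h\|^2=\tau-n\|\theta-\mu\|^2\in[0,\tau].$$
Assumption 1 implies $\tau>0$. The *efficiency gap* $\omega_n$ measures how much better the platform forecasts than the average $\bar h$ does.

**Theorem 5.2 (The Limits of Information Sharing).** *Suppose that Assumptions 1 and 2 hold, and fix $\varepsilon>0$. As $n\to\infty$, $R_0\to\tau$ and $L_0-\omega_n\to0$. Moreover, the Hausdorff distance between $\mathcal D(\tau,\omega_n)$ and each of the following sets tends to zero:*

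1. *the pairs $(R,L)$ generated by all mechanisms;*
2. *the pairs $(R,L)$ generated by $\varepsilon$-private mechanisms that give all firms equal expected profit.*

The prior, the firms' signals and the platform's signal thus affect the attainable set through two numbers. No smoothness or parametric form is required, and privacy has no first-order cost.

The mechanisms in the proof have two parts. Each firm is told how its forecast compares with those of a fixed number of other firms, with Laplace noise added. These comparisons sum to zero, so they change individual outputs without changing total output. The platform then tilts the law of each firm's noise by an amount of order $n^{-1/2}$, according to the market's forecast error. The tilt is too small to endanger privacy. Summed over $n$ firms, it is large enough to correct total output.

### 5.1. Implementation and the Platform's Choice

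**Corollary 5.3 (Voluntary Sharing in Large Markets).** *Suppose that Assumptions 1 and 2 hold and $\omega_n\to\omega$. Fix $\varepsilon>0$. For large $n$, full pooling lowers every firm's profit. In addition:*

1. *If $\omega>0$, there are $\varepsilon$-private mechanisms that, for all large $n$, are voluntary and strictly raise consumer surplus, and that satisfy*
$$\frac{TS-TS^0}{TS^F-TS^0}\longrightarrow1.$$
2. *The supremum of $n(PS-PS^F)$, over all mechanisms or over $\varepsilon$-private ones, tends to*
$$R^*=\tfrac14\big(\sqrt\tau+\sqrt{\tau+\omega}\big)^2.$$
*If $\omega>0$, any sequence that attains this limit recovers three quarters of $TS^F-TS^0$ in the limit, and eventually has $CS<CS^0$.*
3. *If $\omega=0$, no mechanism raises $PS$ or $TS$ above its no-sharing level by more than $o(1/n)$.*

These effects have order $1/n$, so they are small relative to total surplus. They are a nonvanishing fraction of industry profit, because $nPS^F\to a^2+u$. Part 2 also shows that the platform's objective matters. A platform run for the firms can meet the privacy requirement and raise total surplus while harming consumers.

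### 5.2. Illustrations

*Finitely many demand states.* Rounding $\bar h$ to the nearest state errs with probability $o(1/n)$, by the uniform integrability shown in Appendix A.6. Hence $\omega=\tau$, even without a platform signal. Sharing can multiply the firms' rent by $(3+2\sqrt2)/4\approx1.46$.

*Gaussian prior and noise.* Here $h(s)=s$. With a Gaussian platform signal of noise variance $\tau_p$,
$$\|\theta-\mu\|^2=(1/u+n/\tau+1/\tau_p)^{-1}.$$
A fixed $\tau_p$ gives $\omega=0$, while $\tau_p=t/n$ gives $\omega=\tau^2/(\tau+t)$. External information has a first-order effect only if its precision is comparable to that of all the firms together.

*Regular statistical models.* Without a platform signal, the classical asymptotics of Bayes estimation, when they apply, give $n\|\theta-\mu\|^2\to\mathbb E[1/\mathsf I(\theta)]$, where $\mathsf I$ is the Fisher information. In that case $\omega$ is the amount by which the best unbiased forecast misses the Cramér–Rao bound. The Gaussian model has $\omega=0$ because it meets that bound.

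## 6. Conclusion

In the symmetric Cournot model studied here, the impossibility of mutually profitable sharing is a property of linear information. With three or more firms, any departure from linearity allows a private mechanism that benefits firms and consumers. In large markets with unbiased forecasts, the attainable outcomes depend on a forecast variance and an efficiency gap. When the gap is positive, voluntary participation and privacy are compatible with almost all of the welfare gain from pooling.

Several questions remain open. The duopoly characterization covers only Gaussian noise, and Theorem 5.2 gives no rate of convergence. Reports are verifiable, participation is decided ex ante, and quantities are unconstrained. It would also be useful to know how the attainable set shrinks when privacy must hold against coalitions of rivals.

## Appendix A. Proofs of Main Results

### A.1. Lemma 3.1: Equilibrium and verification

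Profit is strictly concave in a firm's own quantity, so (1) characterizes equilibrium. It is also the first-order condition for minimizing $\Phi$, a continuous and strongly convex quadratic on the Hilbert space of strategy profiles. This gives existence and uniqueness. Expanding $\Phi$ around its minimizer gives the equality in (2).

Since $\langle\tilde q_i,\mathbb E[p\mid\mathcal I_i]\rangle=\langle\tilde q_i,p\rangle$, the right side of (2) equals
$$\Phi(\tilde q)-\Big(2\langle\mu,p\rangle-\|p\|^2-\sum_i\|\mathbb E[p\mid\mathcal I_i]\|^2\Big).$$
This is nonnegative at $\tilde q=q$, so the term in parentheses is at most $\Phi(q)$. The inequality follows. ∎

### A.2. Lemma 4.1: One sensitive statistic

Condition (1) on $s_i$ and subtract the same equation for $q^0$. This gives
$$\mathbb E[D+d_i\mid s_i]=0.\tag{4}$$
Because $\mathbb E[W_i\mid s_i]=0$, we may replace $q_i$ by $d_i$ in $\Lambda$. Therefore
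$$\Lambda=\sum_i\langle D-d_i,\zeta(s_i)\rangle-(n-1)\sum_i\langle d_i,K\zeta(s_i)\rangle=-\sum_i\langle d_i,A\zeta(s_i)\rangle,$$
where the second equality uses (4). Since $A\zeta=g$, another use of (4) gives
$$\Lambda=-\sum_i\langle d_i,q_i^0\rangle=\langle D,Q^0\rangle.$$
Expanding $\sum_i\|q_i^0+d_i\|^2$ and $\frac12\|Q^0+D\|^2$ completes the proof. ∎

### A.3. Theorem 4.3: Voluntary sharing fails exactly under linear information

We begin with a lemma that holds for all $n\ge2$.

**Lemma A.1 (One Useful Bit).** *Suppose that there are no measurable functions $\alpha,\beta$ with*
$$\mu=\alpha(s_1)+\sum_{j\ge2}\big[g(s_j)+\beta(s_1)\zeta(s_j)\big]\quad\text{almost surely}.\tag{5}$$
*Then the conclusion of Theorem 4.3(2) holds.*

*Proof.* Put $V=\mu-\sum_{j\ge2}g(s_j)$. Let $\mathcal V$ be the space of variables $\alpha(s_1)+\beta(s_1)W_1$ with $\alpha,\beta$ bounded.

We claim that $V$ is not in the $L^1$ closure of $\mathcal V$. Otherwise, along a subsequence, the approximation would converge in $L^1$ of the conditional law given $s_1$, for almost every $s_1$. The span of $1$ and $W_1$ is closed in each of these spaces. So $V$ would equal its conditional linear regression on $W_1$ given $s_1$, which is a representation of the form (5).

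By the Hahn–Banach theorem, there is a measurable $Z(\mathbf s)$ with $|Z|\le1$ such that
$$\mathbb E[Z\mid s_1]=\mathbb E[ZW_1\mid s_1]=0,\qquad\mathbb E[ZV]>0.$$
Let $\eta=\tanh(\varepsilon/2)$. Send firm 1 the bit $x=\pm1$ with probability $(1\pm\eta Z)/2$, and send nothing to the others. This is $\varepsilon$-private because $(1+\eta)/(1-\eta)=e^\varepsilon$.

We have $\mathbb E[W_1\mid s_1]=\mathbb E[xW_1\mid s_1]=0$, so $\mathbb E[W_1\mid\mathcal I_1]=0$. For $j\ge2$, $\mathbb E[W_j\mid\mathcal I_j]=0$ by the definition of $W_j$. Thus $\Lambda=0$.

Suppose that $D=0$. Then (4) gives $d_j=0$ for $j\ge2$, and hence $d_1=0$. Firm 1's condition (1) would then require $\mathbb E[x(V-2g(s_1))]=0$. But this expectation equals $\eta\,\mathbb E[ZV]>0$. So $D\ne0$, and Lemma 4.1 gives $PS>PS^0$ and $CS>CS^0$.

Finally, choose the recipient by a uniform public lottery. Each firm then gains $(PS-PS^0)/n$. ∎

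*Proof of part 1.* Conditioning $\mu=c\sum_if(s_i)$ on $s_1$ gives $f=c(f+(n-1)Kf)$. Hence $Kf=\rho f$ for some $\rho$. We have $\rho>0$, because $\mathbb E[\theta f(s_1)]=\|f\|^2>0$ forces $\mathbb E[f(s_1)\mid\theta]\ne0$. It follows that
$$Q^0=\lambda\mu,\qquad\lambda=\frac{1+(n-1)\rho}{2+(n-1)\rho}>\frac12.$$
In any equilibrium, $\sum_i\|q_i\|^2=\langle Q,\mu-Q\rangle$, so $\Phi(q)=\langle\mu,\mu-Q\rangle$. The equality in (2) with $\tilde q=q^0$ therefore gives
$$\langle\mu,D\rangle=\|D\|^2+\sum_i\|d_i\|^2.$$
Since $\Lambda=\lambda\langle\mu,D\rangle$, Lemma 4.1 yields
$$PS-PS^0=-(2\lambda-1)\sum_i\|d_i\|^2-2\lambda\|D\|^2.$$
This is negative unless $q=q^0$.

*Proof of part 2.* By Lemma A.1, it suffices to show that (5) implies linearity when $n\ge3$. By Assumption 1, the law of $(s_1,\dots,s_n)$ has the same null sets as the product of its marginals. We may therefore vary the coordinates separately.

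Since $\mu$ is symmetric, (5) also holds with firm 3 in place of firm 1. That representation is additive in $(s_1,s_2)$ when the other signals are fixed. Taking a double difference of (5) in $(s_1,s_2)$ thus gives
$$(\beta(s_1)-\beta(s_1'))(\zeta(s_2)-\zeta(s_2'))=0\quad\text{almost everywhere}.$$
The function $\zeta$ is nonzero and has mean zero, so it is not constant. Hence $\beta$ is constant.

Symmetry and $\mathbb E\mu=0$ now give $\mu=\sum_ir(s_i)$, with $r=g+\beta\zeta=(A+\beta I)\zeta$. Conditioning on $s_1$ gives $f=(A-I)r$. Since $f=A^2\zeta$, this reduces to
$$(\beta-1)A\zeta=\beta\zeta.$$
As $\zeta\ne0$, we have $\beta\ne1$, so $\zeta$ is an eigenfunction of $A$. Both $r$ and the nonzero function $f$ are then multiples of $\zeta$, and information is linear. ∎

### A.4. Proposition 4.2: The Gaussian prior is the only exception

Assumption 1 holds because the noise density is positive and $\mathbb E[\theta s_1]=u>0$. A Gaussian prior gives linear information, so part 1 follows from Theorem 4.3(1). For part 2, by Lemma A.1, it suffices to show that (5) forces a Gaussian prior.

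Bayes' rule gives $\mu=\tau\Psi'(s_1+\dots+s_n)$, where
$$\Psi(t)=\log\int\exp\Big(\frac{\theta t}{\tau}-\frac{n\theta^2}{2\tau}\Big)\pi(d\theta).$$
The function $\Psi$ is smooth, convex and at most $t^2/(2n\tau)$. Hence $|\Psi(t)|=O(1+t^2)$.

Assume (5), and fix $s_3,\dots,s_n$ at values for which it holds for almost every $(s_1,s_2)$. Let $M(x,x';y,y')$ be the double difference of $\mu$ between $s_1=x,x'$ and $s_2=y,y'$. By (5) it equals $(\beta(x)-\beta(x'))(\zeta(y)-\zeta(y'))$. Therefore
$$M(x,x';y,y')\,M(z,z';w,w')=M(x,x';w,w')\,M(z,z';y,y')$$
almost everywhere, and by continuity everywhere. Divide by the four increments and let them tend to zero. After a translation, we obtain
$$\Psi'''(x+y)\,\Psi'''(z+w)=\Psi'''(x+w)\,\Psi'''(z+y)\quad\text{for all }x,y,z,w.$$

If $\Psi'''(t_0)\ne0$, then $\Psi'''(t_0+\cdot)/\Psi'''(t_0)$ is continuous and turns sums into products. So $\Psi'''(t)=Ce^{kt}$ with $C\ne0$. Then $|\Psi|$ grows at least cubically in one direction, a contradiction.

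Hence $\Psi$ is quadratic. By uniqueness of Laplace transforms, $e^{-n\theta^2/(2\tau)}\pi(d\theta)$ is a multiple of a normal law, which is nondegenerate because $u>0$. The probability measure $\pi$ thus has a density that is the exponential of a quadratic, so it is Gaussian. ∎

### A.5. Proposition 5.1: A bound for every market size

Put $y_i=q_i-q^F$ and $Y=\sum_iy_i$, and define $y_i^0,Y^0$ in the same way. Since $\mu-Q-q_i=-(Y+y_i)$, condition (1) makes $Y+y_i$ orthogonal to both $q_i$ and $q_i^0$.

It is therefore orthogonal to $q_i-q_i^0=y_i-y_i^0$. Summing over $i$ gives
$$\sum_i\|y_i\|^2+\|Y\|^2=\sum_i\langle y_i,y_i^0\rangle+\langle Y,Y^0\rangle.$$
The Cauchy–Schwarz inequality yields $R+L\le\sqrt{R_0R}+\sqrt{L_0L}$.

Summing the equations $\langle Y+y_i,q^F+y_i\rangle=0$ gives $n\langle Y,q^F\rangle=-(R+L)/(n+1)$. Substitute this into
$$n(PS-PS^F)=R+2n\langle Y,q^F\rangle,\qquad n(CS-CS^F)=\tfrac L2+n^2\langle Y,q^F\rangle$$
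to obtain (3). ∎

### A.6. Theorem 5.2: The limits of information sharing

Write $e_i=h_i-\theta$ and $G_n=\sqrt n(\mu-\bar h)$, so that $\|G_n\|^2=\omega_n$. We use three facts.

**(F1)** Both $f$ and $h$ lie in the closure of $\{\mathbb E[\psi(\theta)\mid s_1]:\psi\in L^2(\pi)\}$. For $f$ this is immediate. By minimality, $h$ is orthogonal to the kernel of $\varphi\mapsto\mathbb E[\varphi(s_1)\mid\theta]$. It therefore lies in the closure of the range of the adjoint.

**(F2)** The variables $G_n^2$ are uniformly integrable. To see this, apply the central limit theorem given $\theta$. It shows that $\sqrt n(\theta-\bar h)$ converges in law to a normal mixture with second moment $\tau$. Each term also has second moment $\tau$, so the squares are uniformly integrable. By Jensen's inequality the property passes to $G_n=\mathbb E[\sqrt n(\theta-\bar h)\mid\mathbf s]$.

**(F3)** We have $\|nq^F-\mu\|\le\sqrt u/(n+1)$ and $\|\mu-\theta\|^2\le\tau/n$.

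**No sharing.** Apply (2) to the mechanism with no messages, taking $\tilde q_i=h_i/n$ and $p=\mu-\bar h+\psi(\theta)/n$. Then $\mathbb E[np\mid s_i]=\mathbb E[\psi(\theta)\mid s_i]+f(s_i)-h_i$. By symmetry,
$$n\|Q^0-\bar h\|^2+\|nq_1^0-h_1\|^2\le\frac{\|\psi\|^2}{n}+\big\|2h_1-f(s_1)-\mathbb E[\psi(\theta)\mid s_1]\big\|^2.$$
By (F1), the last term can be made arbitrarily small with $\psi$ independent of $n$. So the left side tends to zero. With (F3), this gives $R_0\to\tau$ and $L_0-\omega_n\to0$.

The main step is to reach the boundary of the disc.

**Lemma A.2 (Attaining the Boundary).** *Suppose that $\omega_n\to\omega$ along a sequence of market sizes. Let $\gamma\in\mathbb R$ and $L_*>0$ satisfy*
$$\gamma(\gamma-1)\tau=\sqrt{\omega L_*}-L_*.\tag{6}$$
*Given any neighborhood of $(\gamma^2\tau,L_*)$, there is a subsequence along which some $\varepsilon$-private mechanisms with equal profits have $(R,L)$ in that neighborhood.*

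*Proof.* Fix a small $\delta>0$. Constants in $O(\delta)$ depend only on $\gamma,L_*,\tau$ and $\omega$. The objects $C,v,B,k,\psi,J$ below may depend on $\delta$, but they are fixed before $n$ tends to infinity.

*Step 1: The target for total output.* There are two cases.

- If $\omega>0$, put $H_n=G_n$, $\omega_*=\omega$, $\kappa=\kappa_0=\sqrt{L_*/\omega}$ and $b_*=1-\kappa$.
- If $\omega=0$, let $H_n$ be an independent fair sign drawn by the platform. Put $\omega_*=1$, $\kappa=\sqrt{L_*}$, $\kappa_0=0$ and $b_*=-\kappa$.

In both cases $\kappa>0$, and
$$\|H_n\|^2\to\omega_*,\qquad\|G_n-(\kappa+b_*)H_n\|\to0,\qquad\kappa^2\omega_*=L_*,\qquad\kappa b_*\omega_*=\gamma(\gamma-1)\tau.\tag{7}$$

By (F2), choose $C$ so that $Z_n=H_n\mathbf 1\{|H_n|\le C\}$ satisfies $\|H_n-Z_n\|\le\delta$ for all $n$. The functions $v_n(\theta)=\mathbb E[Z_n^2\mid\theta]$ take values in $[0,C^2]$. Pass to a subsequence along which they converge weak-star in $L^\infty(\pi)$ to some $v\ge0$. Then $|\mathbb Ev-\omega_*|\le\delta^2$, so $\mathbb Ev>0$ for small $\delta$.

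*Step 2: Comparisons that sum to zero.* Place the firms on a circle. Let $N_i$ be the $2k$ other firms within distance $k$ of firm $i$, and let $t_i=(s_{i-k},\dots,s_{i+k})$. Write $[z]_B$ for $z$ clipped to $[-B,B]$. Messages have the form
$$x_i=(1-\gamma)w_i+\xi_i,\qquad w_i=\frac1{2k}\sum_{j\in N_i}[h_j-h_i]_B.$$
Clipping is an odd function, so $\sum_iw_i=0$. Also,
$$\|w_1+e_1\|\le\big\|[h_2-h_1]_B-(h_2-h_1)\big\|+\sqrt{\tau/(2k)}.$$
Choose $B$ and then $k$ so that
$$\|w_1+e_1\|\le\delta,\qquad\frac{|1-\gamma|B}{k\delta}\le\frac\varepsilon2.\tag{8}$$

Let $\ell(\xi)=e^{-|\xi|/\delta}/(2\delta)$. Let $\mathbb P_0$ be the reference law under which the $\xi_i$ are i.i.d. with density $\ell$ and independent of everything else. Write $\mathbb E_0$ and $\|\cdot\|_0$ for its expectation and norm. Under $\mathbb P_0$, the law of $(\theta,t_1,\xi_1)$ does not depend on $n$ once $n>2k$, and
$$\|x_1-(\gamma-1)e_1\|_0=O(\delta).\tag{9}$$

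*Step 3: The correction to beliefs.* By (F1) and (9), we can choose $\psi\in L^2(\pi)$ with
$$\big\|\mathbb E_0[h_1+x_1+\kappa_0e_1-\psi(\theta)\mid s_1]\big\|_0=O(\delta).$$
Define
$$\Gamma=\psi(\theta)-\kappa_0\sum_{j\in N_1\cup\{1\}}e_j,\qquad T'=h_1+x_1-\mathbb E_0[\Gamma\mid\mathcal I_1],\qquad T=T'-\mathbb E_0[T'\mid s_1].$$
Since $\mathbb E[e_j\mid s_1]=0$ for $j\ne1$, the choice of $\psi$ gives $\|T-T'\|_0=O(\delta)$.

For $j\in N_1$, exchanging $s_1$ and $s_j$ preserves $\Gamma$ and reverses the sign of $[h_j-h_1]_B$. Hence $\mathbb E_0[\Gamma x_1]=0$ exactly. By (9) and $\mathbb E[h_1e_1]=\tau$,
$$\mathbb E_0[Tx_1]=\mathbb E_0[(h_1+x_1)x_1]+O(\delta)=\gamma(\gamma-1)\tau+O(\delta).$$
Together with (7), this gives
$$b:=\frac{\mathbb E_0[Tx_1]}{\kappa\,\mathbb Ev}=b_*+O(\delta).\tag{10}$$

*Step 4: One tilt corrects both beliefs and total output.* Call a bounded measurable function $J(\theta,t,\xi)$ a *tilt* if $\int J(\theta,t,\xi)\ell(\xi)\,d\xi=0$ for all $(\theta,t)$. Put
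$$\chi(\theta,t)=\int\xi J(\theta,t,\xi)\ell(\xi)\,d\xi,\qquad\bar\chi(\theta)=\mathbb E[\chi(\theta,t_1)\mid\theta].$$
We claim that some tilt satisfies
$$\big\|\kappa\,\mathbb E_0[v(\theta)J(\theta,t_1,\xi_1)\mid\mathcal I_1]-T\big\|_0\le\delta,\qquad\mathbb E\big[v(\theta)(\bar\chi(\theta)-b)^2\big]\le\delta^2.\tag{11}$$

The pairs $(\mathbb E_0[vJ\mid\mathcal I_1],\bar\chi)$ form a linear subspace of $L^2(\mathcal I_1,\mathbb P_0)\times L^2(v\,d\pi)$. It suffices to show that $(T/\kappa,b)$ is orthogonal to every pair $(\varphi,\beta)$ that is orthogonal to this subspace.

For such a pair, the integrable variable
$$U=v(\theta)\big(\varphi(s_1,x_1)+\beta(\theta)\xi_1\big)$$
satisfies $\mathbb E_0[JU]=0$ for every tilt $J$. Any bounded function minus its $\ell$-average over $\xi$ is a tilt. Therefore $U=\mathbb E_0[U\mid\theta,t_1]$, which means that $U$ does not depend on $\xi_1$.

The density $\ell$ is positive everywhere. So for almost every $(\theta,s_1)$ with $v(\theta)>0$, the function $\varphi(s_1,\cdot)$ agrees Lebesgue-almost everywhere with an affine function of slope $-\beta(\theta)$. By Assumption 1, this also holds for almost every such pair under the product of the marginals.

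The slope of $\varphi(s_1,\cdot)$ depends only on $s_1$, and $\pi(v>0)>0$. By Fubini's theorem, $\beta$ equals a constant $\beta_0$ on $\{v>0\}$, and $\varphi=\alpha(s_1)-\beta_0x_1$ for some square-integrable $\alpha$. Since $\mathbb E_0[T\mid s_1]=0$, the inner product of $(\varphi,\beta)$ with $(T/\kappa,b)$ is
$$-\beta_0\,\mathbb E_0[Tx_1]/\kappa+\beta_0\,b\,\mathbb Ev.$$
This is zero by the definition of $b$, which proves the claim. Fix a tilt $J$ that satisfies (11).

*Step 5: The mechanism and its privacy.* The platform draws $\theta'$ from the posterior of $\theta$ given $\mathbf s$, using fresh randomness. Then $(\theta',\mathbf s)$ has the same law as $(\theta,\mathbf s)$. Given $(\mathbf s,\theta',H_n)$, it draws the $\xi_i$ independently with densities
$$\Big(1+\frac{Z_nJ(\theta',t_i,\xi)}{\sqrt n}\Big)\ell(\xi),\tag{12}$$
and it sends $x_i$ to firm $i$. The factor in parentheses tends to one uniformly, so (12) is a probability density for large $n$.

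Changing one rival's report moves $w_i$ by at most $B/k$. By (8), the density of $x_i$ then changes by a factor of at most $e^{\varepsilon/2}(1+o(1))$, uniformly in the data. The mechanism is thus $\varepsilon$-private for large $n$. Its joint law is invariant under rotations of the circle, so uniqueness of equilibrium gives equal profits.

We will apply (2) with
$$\tilde q_i=\frac{h_i+x_i}{n},\qquad p=\frac{\kappa H_n}{\sqrt n}+\frac{\mathbb E[\psi(\theta)\mid\mathbf s]}{n}.$$

*Step 6: Individual beliefs.* Write $J_1=J(\theta',t_1,\xi_1)$. The law of $(\theta,\theta',\mathbf s,H_n,\xi_1)$ has density $1+Z_nJ_1/\sqrt n$ with respect to $\mathbb P_0$. For functions of these variables, the norms $\|\cdot\|$ and $\|\cdot\|_0$ therefore agree up to a factor tending to one. Bayes' rule gives
$$\mathbb E[np\mid\mathcal I_1]=\frac{\mathbb E_0[np\mid\mathcal I_1]+\mathbb E_0[\sqrt n\,p\,Z_nJ_1\mid\mathcal I_1]}{1+\mathbb E_0[Z_nJ_1\mid\mathcal I_1]/\sqrt n}.\tag{13}$$
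The denominator tends to one uniformly.

The first term of the numerator equals $\mathbb E_0[\Gamma\mid\mathcal I_1]$. If $\omega>0$, this holds because $np=\mathbb E[\psi(\theta)-\kappa\sum_je_j\mid\mathbf s]$, and the $e_j$ with $j\notin N_1\cup\{1\}$ have mean zero given $(\theta,t_1,\xi_1)$. If $\omega=0$, it holds because $H_n$ is an independent fair sign under $\mathbb P_0$.

For the second term, use $H_nZ_n=Z_n^2$ and replace $\theta'$ by $\theta$, which does not change the joint law with the data. The term equals
$$\kappa\,\mathbb E_0\big[\mathbb E[Z_n^2\mid\theta,t_1]\,J(\theta,t_1,\xi_1)\,\big|\,\mathcal I_1\big]$$
up to an error that vanishes in $L^2$. We now replace $\mathbb E[Z_n^2\mid\theta,t_1]$ first by $v_n(\theta)$ and then by $v(\theta)$.

For the first replacement, take $\lfloor n/(2k+1)\rfloor$ disjoint blocks of $2k+1$ signals. They are independent given $\theta$. The variables $\mathbb E[Z_n^2\mid\theta,\text{block}]-v_n(\theta)$ are thus projections of $Z_n^2$ onto mutually orthogonal subspaces. They have equal norms because $Z_n$ is symmetric in the signals. Bessel's inequality gives
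$$\big\|\mathbb E[Z_n^2\mid\theta,t_1]-v_n(\theta)\big\|^2\le\frac{C^4}{\lfloor n/(2k+1)\rfloor}\longrightarrow0.$$

For the second replacement, note that the posterior of $\theta$ given $t_1$ has a density with respect to $\pi$, by Assumption 1. Weak-star convergence therefore gives $\mathbb E_0[(v_n-v)J\mid t_1,\xi_1]\to0$ almost surely. These variables are uniformly bounded, so they also converge in $L^2$.

Thus (13) converges in $L^2(\mathbb P_0)$ to $\mathbb E_0[\Gamma\mid\mathcal I_1]+\kappa\,\mathbb E_0[vJ\mid\mathcal I_1]$. By (11) and Step 3,
$$\limsup_n\big\|n\tilde q_1-\mathbb E[np\mid\mathcal I_1]\big\|=O(\delta).\tag{14}$$

*Step 7: Total output.* Since $\sum_iw_i=0$, we have $\sqrt n(\tilde Q-\bar h)=n^{-1/2}\sum_i\xi_i$. Given $(\mathbf s,\theta',H_n)$, the $\xi_i$ are independent with means $Z_n\chi(\theta',t_i)/\sqrt n$. For large $n$ their second moments are at most $4\delta^2$. Hence
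$$\Big\|\sqrt n(\tilde Q-\bar h)-\frac{Z_n}{n}\sum_i\chi(\theta',t_i)\Big\|\le2\delta.$$

Given $\theta'$, the variables $\chi(\theta',t_i)$ are bounded and have mean $\bar\chi(\theta')$. Two of them are independent when their indices are more than $2k$ apart. Their average therefore differs from $\bar\chi(\theta')$ by $o(1)$ in $L^2$. Moreover,
$$\|Z_n(\bar\chi(\theta')-b)\|^2=\mathbb E[v_n(\bar\chi-b)^2]\longrightarrow\mathbb E[v(\bar\chi-b)^2]\le\delta^2.$$
With (10), this shows that $\limsup_n\|\sqrt n(\tilde Q-\bar h)-b_*H_n\|=O(\delta)$. By (7),
$$\limsup_n\big\|\sqrt n(\mu-\tilde Q)-\kappa H_n\big\|=O(\delta).\tag{15}$$

*Step 8: The equilibrium.* We have $\|\sqrt n\,p-\kappa H_n\|\to0$. Multiply (2) by $n$, and use (14), (15) and rotational symmetry. The exact equilibrium $q$ satisfies
$$\limsup_n\Big(n\|Q-\tilde Q\|^2+\|nq_1-h_1-x_1\|^2\Big)=O(\delta^2).$$
By (9), $h_1+x_1-\theta$ is within $O(\delta)$ of $\gamma e_1$. Using (F3), (7) and (15), we conclude that
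$$\sqrt R=\|nq_1-nq^F\|=|\gamma|\sqrt\tau+O(\delta)+o(1),\qquad\sqrt L=\sqrt{L_*}+O(\delta)+o(1).$$
Taking $\delta$ small proves the lemma. ∎

**Completion of the proof.** It suffices to show that every sequence of market sizes has a subsequence along which both Hausdorff distances tend to zero. We may therefore assume that $\omega_n\to\omega$.

In square-root coordinates, $\mathcal D(r,l)$ extends from the origin to distance $\sqrt r\cos\phi+\sqrt l\sin\phi$ in each direction $\phi\in[0,\pi/2]$. It is thus compact and continuous in $(r,l)$. In particular, both $\mathcal D(\tau,\omega_n)$ and $\mathcal D(R_0,L_0)$ converge to $\mathcal D(\tau,\omega)$. By Proposition 5.1, all attainable pairs lie within $o(1)$ of $\mathcal D(\tau,\omega)$.

For the converse, consider the curve $R+L=\sqrt{\tau R}+\sqrt{\omega L}$. Each of its points with $L>0$ satisfies (6) with $\gamma=\sqrt{R/\tau}$, so Lemma A.2 applies. Its remaining points, $(\tau,0)$ and $(0,0)$, are limits of points covered by the lemma. Indeed, as $L_*\to0$, equation (6) has real roots tending to $1$ and to $0$.

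Every point of $\mathcal D(\tau,\omega)$ is a convex combination of the origin and a point on the curve. A public lottery between two mechanisms averages their pairs $(R,L)$, and it preserves privacy and equal profits. Applying Lemma A.2 twice, we can thus approximate any point of $\mathcal D(\tau,\omega)$, to any accuracy, along a subsequence of any given sequence.

Suppose that, for infinitely many $n$, some point $z_n\in\mathcal D(\tau,\omega)$ were at least a fixed positive distance from the second set in the theorem. Pass to a subsequence with $z_n\to z$. Approximating $z$ along a further subsequence gives a contradiction. The second set is contained in the first, so both converge to $\mathcal D(\tau,\omega)$. ∎

### A.7. Corollary 5.3: Voluntary sharing in large markets

By Proposition 5.1 and Theorem 5.2, the following hold uniformly over mechanisms:
$$\begin{aligned}
n(PS-PS^0)&=R-\tau+o(1),\\
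n(TS-TS^0)&=\tfrac12(\omega-L)+o(1),\\
n(CS-CS^0)&=\tau-R+\tfrac12(\omega-L)+o(1).
\end{aligned}$$
Full pooling has $R=L=0$, so it lowers profit for large $n$, and $n(TS^F-TS^0)\to\omega/2$.

*Part 1.* Fix $\kappa\in(0,1)$. The inequality defining $\mathcal D(\tau,\omega)$ is strict at $(\tau,\kappa^2\omega)$. The set therefore contains a point $(R,\kappa^2\omega)$ with
$$\tau<R<\tau+\tfrac12(1-\kappa^2)\omega.$$
Take $\varepsilon$-private mechanisms with equal profits that converge to this point. For large $n$ they are voluntary and raise consumer surplus, and their welfare ratio tends to $1-\kappa^2$. Letting $\kappa$ tend to zero slowly enough with $n$ proves the claim.

*Part 2.* In square-root coordinates the disc has center $(\sqrt\tau/2,\sqrt\omega/2)$ and radius $\sqrt{\tau+\omega}/2$. So $R$ is maximized only at $(R^*,\omega/4)$. This gives the limit $R^*$ and, for $\omega>0$, the ratio $3/4$. At that point,
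$$n(CS-CS^0)\longrightarrow\frac\omega8-\frac{\sqrt{\tau^2+\tau\omega}-\tau}{2}=\frac\omega8-\frac{\omega}{2\big(1+\sqrt{1+\omega/\tau}\big)}.$$
This is negative for $0<\omega\le\tau$.

*Part 3.* Every point of $\mathcal D(\tau,0)$ has $R\le\tau$ and $L\ge0$. The first two displayed expansions give the claim. ∎
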